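# When Does a Multi-Step Window Improve the Policy? A Sharp Clipping Threshold for Convex-Concave Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex-Concave RL updates a policy by optimizing an objective $J_k$ that keeps the last $k$ importance ratios. At $k=1$ and at the full horizon, an exact update cannot lower the return. We determine when this remains true in between. Suppose the log-ratios are confined to $[-y_{\max},y_{\max}]$. Then every stationary point of $J_k$ is at least as good as the sampling policy, in every finite-horizon MDP, if and only if

$$y_{\max}\le \frac12\log\frac{k}{k-1}.$$

Up to this threshold, no state loses value, however long the horizon. For any larger clip, there are MDPs in which the only stationary point turns a policy that almost always succeeds into one that almost always fails. We also give the exact thresholds for asymmetric ratio bounds and for $\chi^2$ trust regions. Finally, we classify the averages of window objectives that are safe on every trust region. They are exactly the mixtures of the one-step surrogate with a single geometrically distributed window.

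## 1 Introduction

Trust-region methods rest on the expectation that optimizing a surrogate produces a better policy. Deshmukh et al. (2026) introduce Convex-Concave RL (CCRL), whose surrogate $J_k$ weights each advantage by the last $k$ importance ratios. They show that $J_k$ is a difference of convex functions in log-ratio coordinates. They also show that sequential convex programming (SCP) has stationary limit points, under a constraint qualification.

Their guarantees about the return require $k=H$, the full horizon, whereas their control and sepsis experiments use short windows. Yoon et al. (2026) study an equivalent objective for language models and bound its bias. That bound certifies improvement only when the surrogate gain exceeds a penalty quadratic in $H-k$. Neither analysis settles a basic question: **for which trust regions does solving the $k$-step problem improve the policy?**

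We answer it by using the optimality conditions of the surrogate in place of its value. Stationarity gives one inequality at each state. The true improvement is a weighted sum of the slacks in these inequalities, and the weights obey a scalar recursion along each trajectory. The question becomes whether this recursion can turn negative, which can be decided exactly.

**Contributions.**

1. We derive the weighted-sum identity and a converse, which turns a negative solution of the recursion into an MDP where one exact update loses almost all of the return (Section 3).
2. For ratios in $[m,M]$, we prove that $J_k$ is safe exactly when $(M/m-1)\sum_{j=1}^{k-1}(mM)^{-j}\le1$. The guarantee needs no coverage assumption, no bound on the horizon, and no global solution of the inner problem (Section 4).
3. We determine all distributions over window lengths that are safe on every trust region. They form a two-parameter family that retains the difference-of-convex structure (Section 5).

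## 2 Preliminaries

**Markov decision process.** We consider finite MDPs with horizon $H$ whose states record the time. A discount factor can be absorbed into the rewards, so we take $\gamma=1$. Action sets may depend on the state. The sampling policy $\mu$ has full support. Write $d(s)$ for the probability that $\mu$ visits $s$, and discard states with $d(s)=0$.

Let $V^\pi$ be the value function of a policy $\pi$, and $J(\pi)$ its expected return. Let $A^\mu$ be the advantage function of $\mu$. Put

$$A^\mu_t=A^\mu(S_t,A_t),\qquad \rho_t=\frac{\pi(A_t|S_t)}{\mu(A_t|S_t)},\qquad u(s)=\sum_a\pi(a|s)A^\mu(s,a).$$

Ratios at negative times equal $1$, and advantages at times $t\ge H$ equal $0$. For a state $s$ at time $t_0$, the performance-difference lemma (Kakade and Langford, 2002) states that

$$V^\pi(s)-V^\mu(s)=\mathbb E_\pi\Big[\sum_{t\ge t_0}u(S_t)\,\Big|\,S_{t_0}=s\Big].$$

**Window objectives.** Truncating per-decision importance sampling (Precup et al., 2000) gives the CCRL objective

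$$J_k(\pi)=\mathbb E_\mu\Big[\sum_{t=0}^{H-1}\rho_{t-k+1}\cdots\rho_t\,A^\mu_t\Big].\tag{1}$$

For a probability distribution $w$ on $\{1,2,\dots\}$, let $J_w=\sum_k w_kJ_k$. All expectations and advantages in this paper are exact.

**Trust regions.** A *trust region* is a compact convex set $\mathcal C$ of full-support policies that is closed under resetting $\pi(\cdot|s)$ to $\mu(\cdot|s)$ at any one state. The main example is the ratio box

$$\mathcal B(m,M)=\{\pi:\ m\le\pi(a|s)/\mu(a|s)\le M\ \text{ for all } s,a\},\qquad 0<m<1<M.$$

The log-ratio clip is the case $M=1/m=e^{y_{\max}}$. Per-state and expected per-state $f$-divergence balls also qualify, once intersected with a box or a support floor.

A policy $\pi\in\mathcal C$ is *stationary* if $\langle\nabla J_w(\pi),\pi'-\pi\rangle\le0$ for all $\pi'\in\mathcal C$. Passing to log-ratios is a diffeomorphism, so this is the d-stationarity of Deshmukh et al. (2026).

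**Definition 1.** An objective is *safe* on a class of trust regions if, for every MDP, every $\mu$ and every region in the class, all stationary points satisfy $V^\pi\ge V^\mu$ at every state.

It *collapses* on the class if, for every $\eta\in(0,1)$, there are an MDP, a policy $\mu$ and a region in the class such that:

- the only reward is a final one in $[0,1]$;
- the objective has exactly one stationary point $\pi$;
- $J(\mu)\ge1-\eta$ and $J(\pi)\le\eta$.

A unique stationary point is the global maximizer, so a better solver cannot prevent a collapse.

### 2.1 Why truncation can lower the return

Take three states in a row. At each one, $\mu$ plays *go* with probability $1/3$. Otherwise it plays *stop*, which ends the episode. The (go, stop) rewards are $(2,-1)$, $(-9,9/2)$ and $(18,-9)$. If $z_t$ is the ratio of *go* at time $t$, then

$$J(\pi)-J(\mu)=(z_0-1)-\tfrac32z_0(z_1-1)+z_0z_1(z_2-1).$$

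The objective $J_2$ omits $z_0$ from the last term. On $\mathcal B(1/2,2)$, the vertex $z=(1/2,2,2)$ has gradient $(-1/2,1/4,2)$, so it is a strict local maximum. There $J_2=3/4$, yet the return falls by $1/4$.

The cause is that the cost of the middle decision is weighted by $z_0$, while its later benefit is not. In longer MDPs these mismatches compound.

## 3 Policy Improvement as a Weighted Sum of Stationarity Slacks

### 3.1 The improvement identity

Fix $w$ and $\pi$. For a state $s$ at time $t$, define

$$\theta_i(s)=\mathbb E_\mu[\rho_{t-i}\cdots\rho_{t-1}\mid S_t=s],\qquad \Theta_j(s)=\sum_{i\ge0}w_{i+j+1}\theta_i(s),\qquad \kappa_j(s)=\frac{\Theta_j(s)}{\Theta_0(s)},\tag{2}$$

where $\theta_0=1$. The number $\kappa_j(s)$ is the weight that the decision at $s$ gives to an advantage $j$ steps later. It depends on the policy at earlier states and can exceed $1$. Put

$$\psi(s,a)=\sum_{j\ge0}\kappa_j(s)\,\mathbb E_\pi[A^\mu_{t+j}\mid S_t=s,A_t=a],\qquad g(s)=\sum_a\big(\pi(a|s)-\mu(a|s)\big)\psi(s,a).$$

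**Theorem 1 (Improvement identity).** *Let $\pi$ have full support. Then*

$$\frac{\partial J_w}{\partial\pi(a|s)}=d(s)\,\Theta_0(s)\,\psi(s,a),\tag{3}$$

*and $g\ge0$ at every stationary point.*

*Run $\pi$ from a state $s$ at time $t_0$, and write $b_t=1/\rho_t-1$ and $\kappa_{t,j}=\kappa_j(S_t)$. Define $x_t=0$ for $t<t_0$, and*

$$x_t=1+\sum_{j\ge1}\kappa_{t-j,j}\,b_{t-j}\,x_{t-j}\qquad(t\ge t_0).\tag{4}$$

*Then*

$$V^\pi(s)-V^\mu(s)=\mathbb E_\pi\Big[\sum_{t=t_0}^{H-1}x_t\,g(S_t)\,\Big|\,S_{t_0}=s\Big].\tag{5}$$

The proof is in Appendix A. In particular, an objective is safe whenever the solutions of (4) stay nonnegative.

### 3.2 From a negative weight to a collapse

For the converse, we must realize prescribed coefficients of (4) in an MDP. Fix $p\in(0,1)$ and $0<m<1<M<1/p$.

In a *binary instance*, each state is either *idle*, with one action, or a *decision state*, with actions go and stop and $\mu(\text{go}|s)=p$. A policy is described by the ratios $z_s=\pi(\text{go}|s)/p$. Let $\mathcal Q$ be the region where all $z_s\in[m,M]$. For small enough $p$ we have $\mathcal Q=\mathcal B(m,M)$, because the ratio of stop tends to $1$ as $p\to0$.

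A *profile* is a finite list $(f_1,\dots,f_\ell)$ with entries in $\{m,1,M\}$. It specifies the ratios $1,\dots,\ell$ steps before a state. It determines coefficients $\kappa_j$ through (2), with $\theta_i=f_1\cdots f_{\min(i,\ell)}$.

**Proposition 2 (Realization).** *Choose targets $z_0^*,\dots,z_T^*\in\{m,M\}$ and one profile for each $t<T$. Solve (4) with $t_0=0$, $b_t=1/z_t^*-1$, and $\kappa_{t,j}$ given by the $t$-th profile. If $x_T<0$, then $J_w$ collapses on the regions $\mathcal Q$ of binary instances.*

The proof, in Appendix B, builds a chain whose states $\mu$ enters mainly through side paths. The side paths therefore set the coefficients $\kappa$. The new policy enters mainly through the head of the chain, so the chain sets the return.

## 4 The Safe Trust Regions of a Fixed Window

### 4.1 The exact threshold

Define

$$\Gamma_k(m,M)=\Big(\frac Mm-1\Big)\sum_{j=1}^{k-1}(mM)^{-j}.\tag{6}$$

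**Theorem 3 (Sharp threshold).** *Let $k\ge2$ and $0<m<1<M$.*

1. *If $\Gamma_k(m,M)\le1$, then $J_k$ is safe on all trust regions contained in $\mathcal B(m,M)$.*
2. *If $\Gamma_k(m,M)>1$, then $J_k$ collapses on $\mathcal B(m,M)$.*

The proof is in Appendix C. The worst case in (4) is a long run of ratios $m$, which inflates the weights, followed by $k-1$ ratios $M$, which can drive the last weight below zero.

For a symmetric clip, $\Gamma_k(1/M,M)=(k-1)(M^2-1)$. The condition becomes $y_{\max}\le\frac12\log\frac k{k-1}$, which is about $0.347$, $0.203$ and $0.144$ for $k=2,3,4$. Over MDPs with returns in $[0,1]$, the worst-case loss of an exact update jumps from $0$ to $1$ at this value.

As an asymmetric example, the common range $[0.8,1.2]$ has $\Gamma_2\approx0.52$ and $\Gamma_3\approx1.06$. Imposed as a constraint, it is safe for $k=2$ and collapses for every $k\ge3$.

### 4.2 The size of the improvement

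Below the threshold, the update also makes definite progress. For a product region $\mathcal C=\prod_s\mathcal C_s$, write $G(s)=\max_{\nu\in\mathcal C_s}\sum_a\nu(a)A^\mu(s,a)$ for the best one-step gain at $s$.

**Proposition 4 (Guaranteed gain).** *Let $\mathcal C\subseteq\mathcal B(1/M,M)$ be a product trust region with $\Gamma:=(k-1)(M^2-1)\le1$. Every stationary point of $J_k$ satisfies, at every state $s$ of any time $t_0$,*

$$V^\pi(s)-V^\mu(s)\ge\frac{1-\Gamma}{M}\;\mathbb E_\pi\Big[\sum_{t=t_0}^{H-1}G(S_t)\,\Big|\,S_{t_0}=s\Big].$$

So the new policy collects a fixed fraction of the greedy gains along its own trajectories. The fraction does not depend on $H$.

### 4.3 Divergence trust regions

The theoretical CCRL algorithm, with $\alpha=2$, imposes $\frac12\chi^2(\pi(\cdot|s)\|\mu(\cdot|s))\le\delta$ at every state. This region also has an exact threshold.

**Corollary 5.** *Let $k\ge2$. Restrict to sampling policies whose action probabilities are all at least $p$, where $0<p\le1/2$. Suppose $\varepsilon:=\sqrt{2\delta(1-p)/p}\in(0,1)$. Then $J_k$ is safe on the $\chi^2$ region of radius $\delta$, and on every trust region inside it, if $\Gamma_k(1-\varepsilon,1+\varepsilon)\le1$. Otherwise it collapses on that region.*

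As $k$ grows, the critical $\varepsilon$ is asymptotic to $1/(2k)$, and the critical radius is asymptotic to $p/(8k^2(1-p))$. Up to that radius, no d-stationary limit point of SCP lowers the return. For each fixed $k\ge2$ the critical radius tends to zero with $p$, whereas the safe clip does not depend on $\mu$.

## 5 Window Mixtures That Are Safe on Every Trust Region

A fixed window requires a clip of order $1/k$. Averaging over window lengths can remove this restriction, but only for particular averages.

**Theorem 6 (Classification).** *The objective $J_w$ is safe on all trust regions if and only if, for some $\zeta\in[0,1]$ and $\tau\in[0,1)$,*

$$w_k=(1-\zeta)\mathbf 1\{k=1\}+\zeta(1-\tau)\tau^{k-1}\qquad(k\ge1).\tag{7}$$

*Every other $J_w$ collapses on $\mathcal B(1/M,M)$ for all sufficiently large $M$.*

The proof is in Appendix D. In particular, $J_1$ is the only finitely supported mixture that is always safe.

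The safe objectives can be computed with a single running trace:

$$J_w=\mathbb E_\mu\Big[\sum_t(1-\zeta+\zeta e_t)\,\rho_tA^\mu_t\Big],\qquad e_0=1,\qquad e_{t+1}=1-\tau+\tau\rho_te_t.$$

They are nonnegative combinations of $J_1,\dots,J_H$, so CCRL's difference-of-convex decomposition applies to them. If the ratios are at most $M$ and $\tau M<1$, induction gives $e_t\le(1-\tau)/(1-\tau M)$ for every $t$.

## 6 Related Work

**Bounds on surrogate error.** CPI and TRPO bound the improvement from below by a surrogate minus a penalty (Kakade and Langford, 2002; Schulman et al., 2015). Tomczak et al. (2019) and Tang et al. (2020) analyze the error of tempered and Taylor surrogates.

The closest bound is Theorem 1 of Yoon et al. (2026), for token MDPs with a final reward bounded by $\xi$. Their population objective is a regrouping of (1), and they prove

$$J(\pi)-J(\mu)\ge J_k(\pi)-2\xi(H-k)(H-k+1)(D_{\rm TV}^{\max})^2,$$

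where $D_{\rm TV}^{\max}$ is the largest per-state total variation distance. This bound does not need stationarity. At stationary points, Theorem 3 gives improvement with no horizon penalty, on the largest possible set of ratio boxes. Ao et al. (2026) prove improvement under a ratio box for the one-step surrogate. Siboni (2026) tests truncated prefix ratios empirically.

**Multi-step greedy policies.** Efroni et al. (2018b) show that soft updates toward lookahead-greedy policies can lower the value, and find the exact step sizes that prevent this. Their update rule is different, and it needs steps that are large enough, whereas a window needs steps that are small enough.

At $\zeta=1$, the objective (7) is a weighted value of the MDP with reward $A^\mu$ and discount $\tau$. Its unconstrained maximizers are the $\kappa$-greedy policies of Efroni et al. (2018a), with $\kappa=\tau$, which are known to improve. The main new content of Theorem 6 is its converse.

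**Emphatic weightings.** Up to scaling and initialization, $1-\zeta+\zeta e_t$ is the emphasis of Sutton et al. (2016) with the free decay rate of Hallak et al. (2016). Imani et al. (2018) use emphatic weights in policy gradients. Theorem 6 shows that requiring improvement on every trust region singles out this known family among window mixtures.

## 7 Conclusion

The window length and the clip must be chosen together, even when there is no sampling noise. For $y_{\max}\le\frac12\log\frac k{k-1}$, no stationary point of $J_k$ lowers the value of any state. For any larger clip, the global maximizer can lose almost all of the return. Geometric windows, possibly mixed with the one-step surrogate, are the only averages with no such threshold.

**Limitations and open directions.** The results concern normalized tabular policies and exact objectives. They do not cover the practical CCRL algorithm, which clips unnormalized log-ratios and fits a network. The clips in the sepsis experiment of Deshmukh et al. (2026) exceed our threshold, but we do not claim that this mechanism explains the failures reported there at loose clips. Our examples use long horizons. The threshold for a fixed $H$ remains open, as does the threshold for global maximizers on tree-structured MDPs.

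---

**Appendix guide.**

- Appendix A: the improvement identity.
- Appendix B: the collapse construction.
- Appendix C: the threshold for a fixed window and its consequences.
- Appendix D: the classification of mixtures.

## A Proof of Theorem 1 (Improvement Identity)

*Gradient.* Let $s$ be a state at time $t$. The term of (1) at time $t+j$ contains $\rho_t$ exactly when $0\le j<k$, and it then contains $k-1-j$ earlier ratios. By the Markov property, its derivative with respect to $\pi(a|s)$ is

$$d(s)\,\theta_{k-1-j}(s)\,\mathbb E_\pi[A^\mu_{t+j}\mid S_t=s,A_t=a].$$

Summing over $j$ and averaging over $k\sim w$ gives (3). The sums in (2) are finite because $\theta_i(s)$ is constant for $i\ge t$. Also $\Theta_0>0$, because $\pi$ has full support.

Resetting state $s$ to $\mu$ is feasible, and the derivative in that direction is $-d(s)\Theta_0(s)g(s)$. Hence stationarity implies $g(s)\ge0$.

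*Identity.* We have $\sum_a\mu(a|s)A^\mu(s,a)=0$ and $\pi-\mu=-(\mu/\pi-1)\pi$. Writing $u_t=u(S_t)$, with $u_t=0$ for $t\ge H$, we obtain

$$g(S_t)=u_t-\sum_{j\ge1}\kappa_{t,j}\,\mathbb E_\pi[b_tu_{t+j}\mid S_t].\tag{8}$$

The weight $x_t$ depends only on the states and actions before time $t$. Multiplying (8) by $x_t$ and using the Markov property gives

$$\mathbb E_\pi\sum_{t\ge t_0}x_tg(S_t)=\mathbb E_\pi\sum_{t\ge t_0}u_t\Big(x_t-\sum_{j\ge1}\kappa_{t-j,j}b_{t-j}x_{t-j}\Big)=\mathbb E_\pi\sum_{t\ge t_0}u_t.$$

The performance-difference lemma now gives (5). ∎

## B Proof of Proposition 2 (Realization)

Say that a smooth function $F$ on $\mathcal Q$ *forces* a vertex $z^*$ if its variables can be ordered with the following property. For each $s$, the inequality $(z_s^*-1)\,\partial F/\partial z_s>0$ holds at every point of $\mathcal Q$ whose earlier variables equal their targets.

By induction along the order, every stationary point of such an $F$ equals $z^*$. A maximizer exists, so $z^*$ is the unique stationary point. By compactness, forcing survives sufficiently small uniform perturbations of $\nabla F$.

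In Steps 1 and 2, a decision state of *strength* $c_s$ pays $c_s(1-p)/p$ for go and $-c_s$ for stop. After stop, the process idles until the end. Idle states pay $0$. Thus $V^\mu\equiv0$, advantages equal rewards, and $u(s)=c_s(z_s-1)$. By (3), for a decision state $s$ at time $t$, the derivative $\partial J_w/\partial z_s$ is a positive multiple of

$$c_s+p\sum_{j\ge1}\kappa_j(s)\,\mathbb E_\pi[A^\mu_{t+j}\mid S_t=s,\ \text{go}].\tag{9}$$

We specify initial distributions by unnormalized weights.

*Step 1 (A chain with forced decisions).* For $\epsilon>0$, define backward

$$U_T=1,\qquad U_t=\epsilon+b_t\sum_{j=1}^{T-t}\kappa_{t,j}U_{t+j}\quad(t<T).\tag{10}$$

Multiply the $t$-th equation by $x_t$, sum over $t$, and apply (4). This gives $\sum_tU_t=x_T+\epsilon\sum_{t<T}x_t$. Fix $\epsilon$ small enough that $\sum_tU_t<0$.

Place decision states $s_0,\dots,s_T$ at consecutive times. Go leads from $s_t$ to $s_{t+1}$, and from $s_T$ to an idle state. Choose the strengths so that

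$$c_{s_t}(z_t^*-1)\prod_{i<t}(pz_i^*)=U_t.$$

The target policy then has value $\sum_tU_t<0$ at $s_0$. An idle *entry path* leads to $s_0$ from an initial state of weight $1$.

For each $t<T$, add a separate *side path* to $s_t$ from an initial state of weight $R^{t+1}$. Let $f$ be the $t$-th profile. Whenever $f_i\ne1$, the state $i$ steps before $s_t$ on this path is a decision state with target $f_i$, at which go continues along the path. All other states on the path are idle. We start the chain late enough for all the paths to fit.

Let $H_0$ be the horizon so far. At decision states $\theta_i\in[m^{H_0},M^{H_0}]$, so $\kappa_j\le(M/m)^{H_0}$ for every $R$ and every policy in $\mathcal Q$. Work backward along each side path. Give each strength the sign of $z_s^*-1$, and make it so large that (9) has this sign throughout $\mathcal Q$. These choices do not depend on $R$.

As $R\to\infty$, the conditional probability under $\mu$ that $s_t$ was reached by its own side path tends to $1$. Hence, when the side-path variables equal their targets, $\kappa_j(s_t)\to\kappa_{t,j}$ uniformly in the chain variables.

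Suppose the later chain variables also equal their targets. Multiplying (9) at $s_t$ by $(z_t^*-1)\prod_{i<t}(pz_i^*)$ gives

$$U_t-b_t\sum_{j=1}^{T-t}\kappa_j(s_t)U_{t+j}.$$

This equals $1$ for $t=T$, and tends to $\epsilon$ for $t<T$. Fix $R$ so large that it is always positive. Then $J_w$ forces the targets, in the order: side-path variables, then $s_T,\dots,s_0$.

*Step 2 (Making the chain dominate the return).* Prepend $I$ time steps. The side paths idle during them. The entry path passes through $I$ decision states of strength $\epsilon'>0$ and target $M$, and its initial weight becomes $p^{-I}$. The weight that reaches $s_0$ along the entry path is then $1$ under $\mu$, and $M^I$ under the target policy.

Mark a *cut* after each new time step. Let $J^\circ$ be $J_w$ with every ratio replaced by $1$ when a cut separates it from the advantage it multiplies. Then $J^\circ$ is a positive multiple of the objective of Step 1, plus a positive multiple of $z_s-1$ for each new decision state. So $J^\circ$ forces all the targets.

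Up to normalization, the target policy has return

$$M^I\sum_tU_t+C+\epsilon'C_I.$$

Here $C$ comes from trajectories that start on side paths and does not depend on $I$. The constant $C_I$ does not depend on $\epsilon'$. Choose $I$ large and then $\epsilon'$ small, so that the return is negative. Call the resulting MDP a *block*. Write $r$ for its reward function and $-D<0$ for the target policy's return.

*Step 3 (Amplifying the loss).* Run many blocks in sequence, with a cut between consecutive blocks. The state also stores a level in $\{0,\dots,K\}$. The only reward is the final level divided by $K$. At levels $0$ and $K$ the process idles.

At any other level, a block starts from its initial distribution. After the action at time $t$ of the block, a fair coin is tossed.

- On tails, the block continues.
- On heads, the level changes by $\pm1$ with mean $h2^{t+1}r(s,a)$, and the process idles until the next block.

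Here $h>0$ is fixed so small that all these means lie in $(-1,1)$.

Under $\mu$ the level is a martingale, so $V^\mu$ is the level divided by $K$. The advantage at time $t$ of a running block is therefore $h2^tr(s,a)/K$. A block is still running at time $t$ with probability $2^{-t}$, independently of the actions. Hence $J^\circ$ is a positive combination of copies of the block's $J^\circ$, one for each reachable pair of block and interior level. The copies have disjoint variables, so $J^\circ$ forces the targets in all of them.

Under the target policy, the changes of level over successive blocks are i.i.d. in $\{-1,0,1\}$ until absorption. Their mean is $-hD$, and their law does not depend on $K$. Put $\vartheta=\Pr(+1)/\Pr(-1)<1$.

Start at level $\lceil(1-\eta)K\rceil$, so that $J(\mu)\ge1-\eta$. By the gambler's ruin formula, the target policy reaches level $K$ with probability at most $\vartheta^{\lfloor\eta K\rfloor}$. Choose $K$ to make this at most $\eta/2$. Then use enough blocks that the walk is absorbed with probability at least $1-\eta/2$. The target policy now has return at most $\eta$.

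*Step 4 (Implementing the cuts).* Insert $\Lambda$ idle steps, without coin tosses, at every cut. This leaves the policy variables, the returns and $J^\circ$ unchanged.

A window of length $k\le\Lambda$ cannot contain decisions on both sides of a cut. For $k>\Lambda$, the gradients of $J_k$ and of its cut version are bounded on $\mathcal Q$ independently of $k$ and $\Lambda$, because the number of decisions is fixed. Therefore

$$\sup_{\mathcal Q}\|\nabla J_w-\nabla J^\circ\|=O\Big(\sum_{k>\Lambda}w_k\Big)\longrightarrow0.$$

For large $\Lambda$, the objective $J_w$ itself forces the target policy. ∎

## C Proofs for a Fixed Window

Throughout this appendix, put

$$n=k-1,\qquad \lambda=\frac1m,\qquad \beta=1-\frac1M,\qquad q=\frac\lambda M=\lambda(1-\beta),\qquad \sigma=\lambda^k-\lambda.$$

Let $\omega_i=\lambda\beta q^{n-1-i}$ for $0\le i<n$, and let $\Gamma=\Gamma_k(m,M)=(\lambda M-1)\sum_{j=1}^nq^j$. When $\sigma<1$, put $X=1/(1-\sigma)$.

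### C.1 Two algebraic facts

**Lemma 7.** *We have*

$$\sum_{i=0}^{n-1}\omega_i(1+\lambda-\lambda^{i+1})=\Gamma-\sigma.\tag{11}$$

*If $\Gamma\le1$, then $\sigma<1$ and*

$$(\lambda-1)\sum_{j=1}^nM^j\le1.\tag{12}$$

*Proof.* Write $S=\sum_{j=0}^{n-1}q^j$, so that $\Gamma=(\lambda^2-q)S$. Since $\lambda\beta=\lambda-q$,

$$\sum_i\omega_i=(\lambda-q)S,\qquad \sum_i\omega_i\lambda^{i+1}=\lambda(\lambda^n-q^n)=\sigma+\lambda(1-q)S.$$

Now $(1+\lambda)(\lambda-q)-\lambda(1-q)=\lambda^2-q$, which gives (11).

For fixed $M$, both $\Gamma$ and $\sigma$ increase with $\lambda$. At the value of $\lambda$ where $\sigma=1$, each factor $1+\lambda-\lambda^{i+1}=\lambda^k-\lambda^{i+1}$ is positive, so (11) gives $\Gamma>1$. Thus $\Gamma\le1$ implies $\sigma<1$.

Finally, use $q\ge1/M$ and $\lambda M-1=(M-1)+(\lambda-1)M$ to get

$$1\ge\Gamma\ge1-M^{-n}+(\lambda-1)\sum_{j=1}^nM^{1-j}.$$

Rearranging and multiplying by $M^n$ gives (12). ∎

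### C.2 Bounds on the weights

**Lemma 8.** *Suppose $\Gamma\le1$, and let the coefficients of (4) satisfy*

$$-\beta\le b_t\le\lambda-1,\qquad \kappa_{t,0}=1,\qquad 0\le\kappa_{t,j+1}\le\lambda\kappa_{t,j},\qquad \kappa_{t,j}=0\ \text{ for } j>n.$$

*Then $X(1-\Gamma)\le x_t\le X$ for all $t\ge t_0$.*

*Proof.* We use induction on $t$. Shift time so that the weight to be bounded is $x_n$, and assume that all earlier weights lie in $[0,X]$. Set $b_t=0$ before the starting time.

*Upper bound.* Since $\kappa_{t,j}\le\lambda^j$,

$$x_n\le1+(\lambda-1)X\sum_{j=1}^n\lambda^j=1+\sigma X=X.$$

*Lower bound.* Let $b_t^+$ and $b_t^-$ be the positive and negative parts of $b_t$. For $0\le i\le n$, split the sum in (4) into old terms, recent positive terms and recent negative terms:

$$O_i=\sum_{t<0}\kappa_{t,i-t}b_tx_t,\qquad P_i=\sum_{0\le t<i}\kappa_{t,i-t}b_t^+x_t,\qquad N_i=\sum_{0\le t<i}\kappa_{t,i-t}b_t^-x_t.$$

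Then $x_i\le1+O_i+P_i-N_i$, with equality from the starting time onward. We have $O_n=0$, and

$$1+O_i\le1+(\lambda-1)X\sum_{j=i+1}^n\lambda^j=X(1+\lambda-\lambda^{i+1}).\tag{13}$$

Put $\hat x_i=x_i\mathbf 1\{b_i>0\}$. For $i<n$ we have $b_i^-x_i\le\beta(x_i-\hat x_i)$, so

$$N_{i+1}\le\lambda(N_i+b_i^-x_i)\le qN_i+\lambda\beta(1+O_i+P_i-\hat x_i).$$

Starting from $N_0=0$, this gives

$$N_n\le\sum_{i<n}\omega_i(1+O_i)+\sum_{i<n}\omega_i(P_i-\hat x_i).\tag{14}$$

We claim that the second sum is nonpositive. Indeed, $P_i\le(\lambda-1)\sum_{0\le t<i}\lambda^{i-t}\hat x_t$ and $\omega_i\lambda^{i-t}=\omega_tM^{i-t}$. By (12),

$$\sum_{i=0}^{n-1}\omega_iP_i\le\sum_{t=0}^{n-1}\omega_t\hat x_t\,(\lambda-1)\sum_{j=1}^{n-1-t}M^j\le\sum_{t=0}^{n-1}\omega_t\hat x_t.$$

By (13) and (11), the first sum in (14) is at most $X(\Gamma-\sigma)$. Hence

$$x_n\ge1-N_n\ge1-X(\Gamma-\sigma)=X(1-\Gamma)\ge0,$$

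which closes the induction. ∎

### C.3 Proof of Theorem 3 (Sharp threshold)

*Part 1.* For $J_k$ we have $\kappa_j=\theta_{n-j}/\theta_n$ when $j\le n$, and $\kappa_j=0$ otherwise. On $\mathcal B(m,M)$ all ratios are at least $m$, so $\theta_{i+1}\ge m\theta_i$. Therefore $\kappa_{j+1}\le\lambda\kappa_j$. Also $b_t\in[-\beta,\lambda-1]$.

Lemma 8 gives $x_t\ge0$ on every trajectory. Theorem 1 then gives $V^\pi\ge V^\mu$ at every stationary point.

*Part 2.* Take $p$ so small that $\mathcal Q=\mathcal B(m,M)$. Use the profile $(m,\dots,m)$ of length $n$ at every time, so that $\kappa_{t,j}=\lambda^j$ for $j\le n$. Let $T=L+n$. Take targets $m$ for $t<L$ and $M$ for $t\ge L$.

For $0\le t\le L$, the recursion is

$$x_t=1+(\lambda-1)\sum_{j=1}^n\lambda^jx_{t-j}.$$

Its solution is nondecreasing, by induction. If $\sigma<1$, it is bounded by $X$ and converges to $X$. If $\sigma\ge1$, it diverges, since a finite limit would satisfy $x=1+\sigma x$.

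Use the notation of Lemma 8, with time shifted by $L$. In the last $n$ steps, $P_i=\hat x_i=0$ and $N_{i+1}=\lambda(N_i+\beta x_i)$ exactly, whatever the signs of the $x_i$. So (14) is an equality, and

$$x_T=1-\sum_{i<n}\omega_i(1+O_i),\qquad O_i\ge0.$$

Let $L\to\infty$.

- If $\sigma<1$, then (13) becomes an equality in the limit, and $x_T\to X(1-\Gamma)<0$.
- If $\sigma\ge1$, then $1+O_0=x_L\to\infty$, and $x_T\to-\infty$.

In both cases Proposition 2 applies for large $L$. ∎

**Remark (Trees).** Side paths are not needed to violate safety. On the bare chain with the same targets, $\kappa_j(s_t)=(z^*_{t-n}\cdots z^*_{t-n+j-1})^{-1}$ for $1\le j\le n$. This equals $\lambda^j$ whenever $t\ge n$ and $t+j\le T$.

The first phase therefore has the same limit as above. Its recursion is eventually the same contraction if $\sigma<1$, and otherwise its solution dominates a shifted copy of the divergent one. So $x_T<0$ for large $L$. Using (10) with these coefficients makes the target a strict local maximum with negative return. The threshold for safety is thus exact on tree-structured MDPs as well.

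### C.4 Proof of Proposition 4 (Guaranteed gain)

Here $\lambda=M$, $|b_t|\le M-1$ and $\kappa_j\le M^j$. For trajectories of $\pi$ started at the given state, put

$$\mathcal G=\mathbb E_\pi\sum_tg(S_t),\qquad \mathcal U=\mathbb E_\pi\sum_t|u_t|.$$

Solve (8) for $u_t$, take absolute values and sum over $t$. Since $g\ge0$, this gives $\mathcal U\le\mathcal G+\sigma\mathcal U$. Hence $\mathcal U\le X\mathcal G$.

Let $s$ be any state, at time $t$, and let $\nu$ attain $G(s)$. By stationarity, $\pi(\cdot|s)$ maximizes $\langle\cdot,\psi(s,\cdot)\rangle$ over $\mathcal C_s$. Also $|\nu(a)-\mu(a|s)|\le M(M-1)\pi(a|s)$. Therefore

$$g(s)\ge\langle\nu-\mu(\cdot|s),\psi(s,\cdot)\rangle\ge G(s)-M(M-1)\sum_{j=1}^nM^j\,\mathbb E_\pi\big[|u_{t+j}|\ \big|\ S_t=s\big].$$

Summing along trajectories gives

$$\mathbb E_\pi\sum_tG(S_t)\le\mathcal G+M\sigma\mathcal U\le X\big(1+(M-1)\sigma\big)\mathcal G\le MX\mathcal G.$$

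By (5) and Lemma 8, the improvement is at least $X(1-\Gamma)\mathcal G$. Combining the two bounds proves the claim. ∎

### C.5 Proof of Corollary 5

Consider an action with sampling probability $\mu_a\in[p,1)$. Merging all the other actions cannot increase $\chi^2$, so

$$2\delta\ge\frac{(\pi_a-\mu_a)^2}{\mu_a(1-\mu_a)}.$$

Hence $|\pi_a/\mu_a-1|\le\varepsilon$. The region lies in $\mathcal B(1-\varepsilon,1+\varepsilon)$, and part 1 of Theorem 3 gives safety.

In a binary instance with parameter $p$, the constraint is exactly $|z_s-1|\le\varepsilon$, and $1+\varepsilon<1/p$. So the region is $\mathcal Q$ with $m=1-\varepsilon$ and $M=1+\varepsilon$. If $\Gamma>1$, the targets and profiles of Section C.3 give $x_T<0$, and Proposition 2 gives a collapse. ∎

## D Proof of Theorem 6 (Classification)

A distribution $w$ has the form (7) exactly when, for some $\tau\in[0,1)$,

$$w_{k+1}=\tau w_k\ \text{ for all }k\ge2,\qquad w_2\le\tau w_1.\tag{15}$$

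For $\tau=0$, both conditions say that $w_1=1$. For $\tau>0$, define $\zeta$ by $w_2=\zeta(1-\tau)\tau$. Then $w_1=1-\zeta\tau$, and the inequality in (15) says that $\zeta\le1$.

*Step 1 (Sufficiency).* By (2) and (15), we have $\kappa_{j+1}=\tau\kappa_j$ for $j\ge1$, and $0\le\kappa_1\le\tau$. The recursion (4) reduces to $x_{t+1}-1=\tau(x_t-1)+\kappa_{t,1}b_tx_t$, that is,

$$x_{t+1}=1-\tau+(\tau+\kappa_{t,1}b_t)\,x_t.$$

Since $b_t>-1$, the coefficient of $x_t$ is nonnegative. Hence $x_t\ge1-\tau$ for all $t\ge t_0$, and Theorem 1 gives safety on every trust region.

*Step 2 (A witness to the failure of (15)).* Suppose that

$$w_{a+2}\,w_{a'}\ge w_{a+1}\,w_{a'+1}\qquad\text{for all }a,a'\ge1.\tag{16}$$

We show that (15) follows. If $w_1=1$, take $\tau=0$. Otherwise pick $k\ge2$ with $w_k>0$, and put $\tau=w_{k+1}/w_k$.

- Taking $a=k-1$ gives $w_{a'+1}\le\tau w_{a'}$ for all $a'\ge1$.
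- Taking $a'=k$ gives $w_{a+2}\ge\tau w_{a+1}$ for all $a\ge1$.

Together these give (15), and summability forces $\tau<1$. So if $w$ is not of the form (7), some pair $a,a'$ violates (16).

*Step 3 (Collapse).* Let $m=1/M$, and take $p$ so small that $\mathcal Q=\mathcal B(1/M,M)$. Take $T=2$ and targets $(1/M,M,M)$, so that $b_0=M-1$ and $b_1=1/M-1$.

At time $0$, use the profile with $f_a=1/M$, with $f_{a-1}=M$ if $a\ge2$, and with all other entries equal to $1$. It satisfies $\theta_{a-1}=M\theta_i$ for every $i\ne a-1$. Hence $\kappa_{0,j}=W_j/W_0$, where

$$W_j=\sum_{k>j}w_k+(M-1)\,w_{a+j}.$$

At time $1$, use the corresponding profile for $a'$, with sums $W_j'$. Since $b_1<0$,

$$x_2=1+\kappa_{0,2}b_0+\kappa_{1,1}b_1(1+\kappa_{0,1}b_0)\le1+(M-1)\,\frac{W_2W_0'+b_1W_1W_1'}{W_0W_0'}.$$

The denominator lies in $(0,M^2]$. The numerator equals

$$M^2\,(w_{a+2}w_{a'}-w_{a+1}w_{a'+1})+O(M),$$

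and its leading coefficient is negative. Therefore $x_2\to-\infty$ as $M\to\infty$. Proposition 2 gives a collapse on $\mathcal B(1/M,M)$ for every sufficiently large $M$. ∎
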